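# Nearly Ideal Mixed-Integer Linear Models for Reliable System Design

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sullivan showed that reliability maximization can be written as an exact mixed integer linear program (MILP) when the structure function is given as a binary decision diagram (BDD). The linear relaxation of that model can have value near 1 when the optimal reliability is near 0. We consider systems of $n$ independent components given by an ordered BDD of width $w$. We develop an exact MILP, with the same $n$ binary variables, whose relaxation describes the convex hull of the graph of the reliability function $R$ to within $\varepsilon\min\{R,1-R\}+\eta$. Its size is $n\,\varepsilon^{-3w}[\log(nw/\eta)]^{O(w^3)}$, which is nearly linear in $n$ for every fixed width. Coherence is not required. Under a single budget constraint, a reduced model has an integrality gap within the same tolerance, and a design within that tolerance is found in nearly linear time for fixed width. We also prove that, for any linear formulation, the exponent of the inverse accuracy must grow linearly with $w$, and that the ordering assumption cannot be dropped.

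## 1 Introduction

A designer with limited resources must decide which redundant components a system should receive. We study linear models of this decision and ask how strong their relaxations can be made.

Our starting point is the main theorem of Sullivan [17, Theorem 1]. For a coherent system of independent components described by a BDD, it gives a flow model whose optimal value at each binary design is the reliability of that design. The theorem makes no claim about fractional designs. The experiments in [17] show large gaps, and the strengthening given there requires $k$-out-of-$n$ subsystems of identical components. Tightening the general model is left open.

Several other exact models are available. Probability chains [13] linearize products of probabilities, and Haus, Michini and Laumanns [11] derive a big-$M$ model from BDDs. The sampling-based models of Park [14] for complex systems have been followed by exact big-$M$ models [9]. Barrera et al. [3] use convex envelopes for series-parallel networks. To our knowledge, none of these has a relaxation guaranteed to be close to the convex hull.

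Such a guarantee can be obtained by discretization. For an ordered BDD of width $w$, one may round the probability distribution on each layer, as in trimmed dynamic programming [18]. One may also apply the bounded-treewidth linear programs of Bienstock and Muñoz [4] to the layer recursion. In both cases the errors of the $n$ layers are added, so a direct application with accuracy $\varepsilon$ has size $(n/\varepsilon)^{O(w)}$. Choi et al. [8] obtain approximate decision diagrams of linear size for a different class of problems, namely sparse quadratics with indicators.

We remove the width from the exponent of $n$, and we make no mixing assumption. Theorem 1 gives an exact MILP of size $n\,\varepsilon^{-3w}[\log(nw/\eta)]^{O(w^3)}$ whose relaxation is within $\varepsilon\min\{R,1-R\}+\eta$ of the convex hull. Above the floor $\eta$, the error is relative both to the reliability and to the failure probability. Theorem 2 bounds the integrality gap under one budget constraint. Theorem 3 shows that the exponent $3w$ is optimal up to a constant factor. Unlike [17], we require the BDD to be ordered, and Theorem 3 shows that this is unavoidable. Our size bound improves on direct discretization when $n$ is large relative to $w$.

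The proof borrows several ideas. Multiplying and rounding stochastic matrices along a binary tree is familiar from derandomization [15], as is the refinement of a coarse approximation [2]. Lemma 1 is a Markov chain version of the polylogarithmic sensitivity bounds for bounded-width branching programs [6, 7, 16], and we prove it in the form that we need. The passage from a dynamic program on a tree to a polytope is due to Martin, Rardin and Campbell [12]. Our main construction is a rounding that is coarse on a whole matrix and fine in only one direction, together with its error analysis.

### 1.1 Problem Definition

Let $C=\{1,\dots,n\}$, $n\ge2$, be the candidate components. An installed component $c$ functions with rational probability $p_c$, and a component that is not installed counts as failed. We use the following notation.

DESIGNS AND RELIABILITY

- $x\in\{0,1\}^n$: a design, with $x_c=1$ when $c$ is installed
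- $X\subseteq\{0,1\}^n$: the feasible designs, described by linear constraints
- $\phi:\{0,1\}^n\to\{0,1\}$: the structure function
- $R(x)$: the probability that the system functions under design $x$
- $\mathcal H=\operatorname{conv}\{(x,R(x)):x\in\{0,1\}^n\}$

TOLERANCES

- $\varepsilon,\eta$: the relative and absolute tolerances, which are rationals in $(0,1/2]$ in Sections 2 and 3
- $\Delta(t)=\varepsilon\min\{t,1-t\}+\eta$

The problem is
$$R^*=\max_{x\in X}R(x).\tag{1}$$

**Assumption 1.** The components are independent.

**Assumption 2.** The function $\phi$ is given by an ordered BDD of width at most $w$, where $w\ge2$.

A system is *coherent* if $\phi$ is nondecreasing and depends on every component. We do not assume this.

**Definition 1.** Consider a system of linear constraints in $x$, a scalar $r$, and further continuous variables. It is *valid* if, for each binary $x$, it has a solution and all such solutions have $r=R(x)$. It is *$(\varepsilon,\eta)$-tight* if for every solution, binary or not, there is $\bar r$ with $(x,\bar r)\in\mathcal H$ and $|r-\bar r|\le\Delta(\bar r)$.

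### 1.2 BDD Notation and Properties

An ordered BDD has layers $0,\dots,n$, with the root in layer $0$ and the terminals $s$ (system functions) and $f$ (system fails) in layer $n$. A vertex $u$ of layer $c-1$ has a high edge to $h(u)$ and a low edge to $\ell(u)$, both in layer $c$. The high edge is followed when $c$ functions, and the low edge otherwise. Edges that would skip a layer are subdivided. The *width* is the size of the largest layer.

By adding unreachable vertices, we identify each layer with $\{1,\dots,w\}$, with root $1$. For $j\in\{0,1\}$, define the stochastic matrix
$$M_c(j)(u,v)=jp_c\,\mathbf 1[h(u)=v]+(1-jp_c)\,\mathbf 1[\ell(u)=v].$$
Let $e_v$ be the $v$-th unit vector and let $\xi$ be the indicator vector of $s$. By Assumption 1,
$$R(x)=e_1^\top M_1(x_1)\cdots M_n(x_n)\,\xi.\tag{2}$$
Sections 2 and 3 use only (2), and they apply to arbitrary rational stochastic matrices $M_c(0),M_c(1)$.

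Inequalities and absolute values of vectors and matrices are entrywise. For a stochastic matrix $P$ and $z\in\mathbb R^w$, define the vector $D(P,z)$ by
$$D(P,z)(u)=\min_{a\in\mathbb R}\sum_vP(u,v)\,|z(v)-a|.$$
The minimum is attained at an entry of $z$, namely a weighted median. Write $\operatorname{sp}(z)=\max z-\min z$. The following facts are immediate from the definition.

**Property 1.** Each entry of $D(P,z)$ is a seminorm in $z$ that vanishes on constant vectors, and $D(P,z)\le P|z|$.

**Property 2.** If $P'$ is stochastic and $P'\le bP$, then $D(P',z)\le bD(P,z)$.

**Property 3.** If $F$ has zero row sums and $|F|\le bP$, then $|Fz|\le bD(P,z)$.

**Property 4.** If all entries of $P$ are at least $\theta$, then all entries of $D(P,z)$ are at least $\theta\operatorname{sp}(z)$.

### 1.3 Specification to $k$-out-of-$n$ Redundancy Allocation

Suppose that the system is a series of subsystems, and that subsystem $i$ needs $k_i\le k$ functioning components. List the components subsystem by subsystem. A layer needs to record only the number of functioning components seen in the current subsystem, capped at $k_i$, or the fact that an earlier subsystem has failed. Hence $w\le k+2$, whatever the costs and reliabilities are.

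The model of [17] sends one unit of flow from the root and maximizes the flow that reaches $s$. At a vertex that tests $c$, the flow on the high edge is at most $p_c$ times the inflow and at most $p_cx_c$. The relaxation can be very weak already when $w=3$.

**Example 1.** Take $m\ge2$ parallel subsystems in series, each with $2\lceil\log_2m\rceil$ candidates of reliability $1/2$. Let the costs be distinct numbers in $[1,2]$, and let the budget is $4m$. A feasible design has at most $4m$ components. By concavity of $\ln(1-2^{-t})$, we have $R^*\le(15/16)^m$.

Now give the $j$-th candidate of each subsystem the value $x_c=2^{1-j}$. This respects the budget. The inflow at that candidate is at most $2^{1-j}$, so every high edge may carry half of its vertex's inflow. The relaxation of [17] therefore has value at least $(1-m^{-2})^m\ge1-1/m$.

## 2 Model Development

We first bound the total movement of the conditional reliability along the BDD. We then use this bound to evaluate (2) with few rounded matrices, and finally express the evaluation by linear constraints.

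### 2.1 Variation Along a Narrow Diagram

Consider a Markov chain $S_0,\dots,S_m$, $m\le n$, with state spaces $\Omega_t$ of size at most $w$ and transition matrices $P_1,\dots,P_m$. For functions $z_t:\Omega_t\to[0,1]$, put
$$U(z)=\sum_{t=1}^m\mathbb E\big(z_t(S_t)-z_{t-1}(S_{t-1})\big)^+ .$$
Call $z$ *subharmonic* if $z_{t-1}\le P_tz_t$ for all $t$, and *harmonic* if equality holds. Let $V_w$ be the supremum of $U(z)$ over all such chains, all initial distributions, and all subharmonic $z$.

**Lemma 1.** (i) If $w\ge2$, $z$ is harmonic and $0<\tau<1$, then
$$U(z)\le\big(1+V_{w-1}\ln(1/\tau)\big)\,\mathbb E z_0(S_0)+n\tau .$$
(ii) For all $w\ge1$, $V_w\le(4+4\ln(n+1))^{w-1}$.

*Proof.* (i) Let $a_t=\min z_t$, $b_t=a_{t-1}-a_t$ and $y_t=z_t-a_t$. Harmonicity gives $b_t\ge0$ and $P_ty_t=y_{t-1}+b_t$. The increments of $y$ are at least those of $z$, so $U(z)\le U(y)$.

The set $\Omega_t^+=\{v:y_t(v)>0\}$ has at most $w-1$ elements. For $u\in\Omega_{t-1}^+$ and $v\in\Omega_t^+$, define
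$$Q_t(u,v)=\frac{P_t(u,v)\,y_t(v)}{y_{t-1}(u)+b_t}.$$
The rows of $Q_t$ sum to one. Let $\mu_t$ be the law of $S_t$, and let $\nu_t(v)=\mu_t(v)y_t(v)$. Then
$$\mu_{t-1}(u)P_t(u,v)y_t(v)=\nu_{t-1}(u)Q_t(u,v)+\sigma_t(u,v),\tag{3}$$
where the first term on the right is read as zero for $u\notin\Omega^+_{t-1}$. Here $\sigma_t\ge0$, and row $u$ of $\sigma_t$ sums to $b_t\mu_{t-1}(u)$.

Summing (3) over $u$ gives $\nu_t=\nu_{t-1}Q_t+\bar\sigma_t$, where $\bar\sigma_t$ is a nonnegative measure of mass $b_t$. Thus $\nu$ is a superposition of $Q$-chains, started from $\nu_0$ at time $0$ and from $\bar\sigma_t$ at time $t$. Their total mass is
$$\mathbb Ey_0(S_0)+\sum_tb_t=\mathbb Ez_0(S_0)-a_m\le\mathbb Ez_0(S_0).\tag{4}$$

For $u\in\Omega_{t-1}^+$ we have $\sum_vQ_t(u,v)/y_t(v)\le1/y_{t-1}(u)$. Jensen's inequality then gives $Q_t\ln y_t\ge\ln y_{t-1}$. The functions $l_t=\ln\max\{y_t,\tau\}$ therefore satisfy $Q_tl_t\ge l_{t-1}$, and $1+l_t/\ln(1/\tau)$ is subharmonic for $Q$ with values in $[0,1]$.

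From $1-a\le\ln(1/a)$ for $a>0$, we obtain
$$\big(y_t(v)-y_{t-1}(u)\big)^+\le\tau+y_t(v)\min\big\{1,(l_t(v)-l_{t-1}(u))^+\big\}.$$
Multiply by $\mu_{t-1}(u)P_t(u,v)$, sum, and apply (3):
$$U(y)\le n\tau+\sum_tb_t+\sum_{t,u,v}\nu_{t-1}(u)Q_t(u,v)\big(l_t(v)-l_{t-1}(u)\big)^+ .$$
By (4), $\sum_tb_t\le\mathbb Ez_0(S_0)$. Each $Q$-chain contributes at most $V_{w-1}\ln(1/\tau)$ per unit of mass to the last sum. Applying (4) again proves (i).

(ii) With one state, $z_t$ is a nondecreasing sequence in $[0,1]$, so $V_1\le1$. Let $w\ge2$ and let $z$ be subharmonic. Put $g_i=P_{i+1}z_{i+1}-z_i$ for $i<m$, and $g_m=z_m$. These functions have values in $[0,1]$, and $\sum_{i<m}\mathbb Eg_i(S_i)\le1$.

For $t\le i$, let $h^i_t=P_{t+1}\cdots P_ig_i$. Then $h^i$ is harmonic on the times $0,\dots,i$, and
$$z_t=h_t^m-\sum_{i=t}^{m-1}h_t^i .$$
The $t$-th increment of $z$ is therefore $g_{t-1}(S_{t-1})$ plus a signed sum of the $t$-th increments of $h^t,\dots,h^m$. Each of the latter has mean zero, so its positive and negative parts have equal means. Applying (i) with $\tau=(n+1)^{-2}$ gives
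$$U(z)\le1+\sum_{i=0}^mU(h^i)\le1+2\big(1+2V_{w-1}\ln(n+1)\big)+1 .$$
Hence $V_w\le4+4V_{w-1}\ln(n+1)$, and (ii) follows by induction. □

We now fix the parameters of the construction. Let $\theta$ be the largest power of two that is at most $\eta/(3nw)$, and let
$$L=\lceil\log_2n\rceil+1,\qquad\Lambda=\lceil4+4\log_2(n/\theta)\rceil^{\,w-1}.$$
Let $\kappa$ be the largest power of two that is at most $1/(48L^2\Lambda)$, and let $\delta$ be the largest power of two that is at most $\varepsilon\kappa$.

Call a $w\times w$ stochastic matrix *$\theta$-positive* if all its entries are at least $\theta$. A product of such matrices is again $\theta$-positive.

**Corollary 1.** If $P_1,\dots,P_m$ are $\theta$-positive, $1\le m\le n$, and $z\in\mathbb R^w$, then
$$\sum_{t=1}^mP_1\cdots P_{t-1}\,D(P_t,\,P_{t+1}\cdots P_mz)\le\Lambda\,D(P_1\cdots P_m,z).$$

*Proof.* Fix a row $u$, and start the chain at $u$. Suppose first that $z\ge0$ and $\max z=1$. Let $z_t=P_{t+1}\cdots P_mz$, and note that $z_0(u)\ge\theta$. Entry $u$ of the left side is at most
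$$\sum_t\mathbb E|z_t(S_t)-z_{t-1}(S_{t-1})|=2U(z).$$
Lemma 1 with $\tau=\theta/n$ bounds this by $(4+2V_{w-1}\ln(n/\theta))z_0(u)\le\Lambda z_0(u)$. By scaling, the bound $\Lambda(P_1\cdots P_mz)(u)$ holds for every $z\ge0$.

For general $z$, let $a$ attain the minimum in $D(P_1\cdots P_m,z)(u)$. Apply the bound to $(z-a)^+$ and $(a-z)^+$, and add the results using Property 1. □

### 2.2 Rounded Evaluation

Let $\gamma\le1/2$ be a power of two. For $2^i\le t<2^{i+1}$, let $\lfloor t\rfloor_\gamma$ be the largest multiple of $\gamma2^i$ that is at most $t$. Then
$$2^i\le\lfloor t\rfloor_\gamma\le t\le(1+\gamma)\lfloor t\rfloor_\gamma .$$

*Rounding a direction.* For $y\in\mathbb R^w$, set $\operatorname{dir}(y)=0$ if $y$ is constant. Otherwise sort the entries of $y/\operatorname{sp}(y)$ and consider the $w-1$ gaps between consecutive entries. Replace a gap $g$ by $0$ if $g<\delta\theta/w$, and by $\lfloor g\rfloor_\delta$ otherwise. Let $\operatorname{dir}(y)$ be the vector with minimum $0$, the same ordering, and the new gaps.

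Let $\mathcal B$ consist of all vectors with minimum $0$ whose consecutive gaps lie in $\{0\}\cup\{\lfloor g\rfloor_\delta:\delta\theta/w\le g\le1\}$. This set contains $\xi$ and every $\operatorname{dir}(y)$.

*Rounding a matrix.* Let $P$ be $\theta$-positive and let $\beta\in\mathcal B$. For a row $p$ of $P$, put $\tilde p=\lfloor p\rfloor_\kappa$ entrywise and
$$F(\tilde p)=\Big\{q:\ \tilde p\le q\le(1+\kappa)\tilde p,\ \ \sum_vq(v)=1\Big\}.$$
Note that $p\in F(\tilde p)$. Let $q^-$ and $q^+$ be the greedy minimizer and maximizer of $q\beta$ over $F(\tilde p)$, with ties broken by index. They depend only on $\tilde p$ and $\beta$. Replace $p$ by $q^-+t(q^+-q^-)$, where $t\in\{0,\delta,2\delta,\dots,1\}$ is largest subject to $(q^-+t(q^+-q^-))\beta\le p\beta$. Doing this in every row gives the matrix $\operatorname{rd}(P,\beta)$.

Let $\mathcal N(\beta)$ consist of all matrices whose rows have the form $q^-+t(q^+-q^-)$. Here $t$ is any of the listed values, and $\tilde p$ is any vector of rounded numbers in $[\theta,1]$ with $F(\tilde p)\neq\emptyset$. Since $\theta$ is a power of two, $\operatorname{rd}(P,\beta)\in\mathcal N(\beta)$. All members of $\mathcal N(\beta)$ are $\theta$-positive.

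**Lemma 2.** Let $P$ be $\theta$-positive.

(i) For $y\in\mathbb R^w$ and $y'=\operatorname{sp}(y)\operatorname{dir}(y)$, we have $D(P,y-y')\le4\delta D(P,y')$.

(ii) For $N=\operatorname{rd}(P,\beta)$, we have $|N-P|\le\kappa P$ and $|(N-P)\beta|\le\delta D(P,\beta)$.

*Proof.* (i) Adding the errors of the gaps between $v$ and $v_0$ gives
$$|(y-y')(v)-(y-y')(v_0)|\le\delta|y(v)-y(v_0)|+\delta\theta\operatorname{sp}(y).$$
For each row of $P$, choose $v_0$ so that $y(v_0)$ is a weighted median. Property 4 then yields $D(P,y-y')\le2\delta D(P,y)$. By Property 1, $D(P,y)\le D(P,y')+2\delta D(P,y)$. Since $\delta\le1/4$, this gives $D(P,y)\le2D(P,y')$.

(ii) Any two points of $F(\tilde p)$ differ by at most $\kappa p$, which proves the first claim. Since $q^-\beta\le p\beta\le q^+\beta$, the error in direction $\beta$ is at most $\delta(q^+-q^-)\beta$. Property 3 proves the second claim. □

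Define the $\theta$-positive matrices
$$A_c(j)=(1-w\theta)M_c(j)+\theta\mathbf 1\mathbf 1^\top .$$
Split $C$ recursively into two intervals of nearly equal length. This gives a binary tree with $L$ levels, whose nodes are intervals and whose leaves are the components. Write $J'$ and $J''$ for the left and right children of an internal node $J$. Let $\mathcal N_J(\beta)=\mathcal N(\beta)$ at internal nodes, and let $\mathcal N_c(\beta)=\{A_c(0),A_c(1)\}$ at leaves.

Each node has a finite set of *rules*, and each rule has a *label* consisting of a direction and a matrix.

- A rule at a leaf $c$ is a pair $(\beta,j)\in\mathcal B\times\{0,1\}$. Its label is $(\beta,A_c(j))$.
- A rule at an internal node $J$ is a triple $(\beta,N',N'')$ with $\beta\in\mathcal B$, $N''\in\mathcal N_{J''}(\beta)$ and $N'\in\mathcal N_{J'}(\beta')$, where $\beta'=\operatorname{dir}(N''\beta)$. Its label is $(\beta,\operatorname{rd}(N'N'',\beta))$. It *requests* the label $(\beta',N')$ at $J'$ and the label $(\beta,N'')$ at $J''$.

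At the root we keep only the rules with $\beta=\xi$. A *derivation* chooses one rule at each node so that all requests are met. Its leaf rules specify a design $x$, with $x_c=j$.

Every design has a derivation. Given a node and a direction $\beta$, first process the right child with $\beta$ to obtain $N''$. Then process the left child with $\operatorname{dir}(N''\beta)$ to obtain $N'$, and choose the rule $(\beta,N',N'')$.

### 2.3 Accuracy of the Evaluation

Fix a derivation, with design $x$ and labels $(\beta_J,N_J)$. Let $A_J$ be the ordered product of the matrices $A_c(x_c)$, $c\in J$. At the leaves, $N_J=A_J$. The next lemma shows that the roundings amplify the error by a factor of order $L\Lambda$ rather than $n$.

**Lemma 3.** Let $I$ be a node and let $\gamma\le1/(6L^2\Lambda)$. Suppose that vectors $z_J$ are given for the nodes $J\subseteq I$, and put $d_J=D(A_J,z_J)$. Suppose that every internal node $J\subseteq I$ satisfies $z_{J''}=z_J$ and

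(a) $|(N_J-N_{J'}N_{J''})z_J|\le\gamma d_J$,

(b) $D(A_{J'},\,N_{J''}z_J-z_{J'})\le\gamma d_{J'}$,

(c) $|N_{J'}-A_{J'}|\le A_{J'}$.

Then $|(N_I-A_I)z_I|\le4\gamma L\Lambda\,d_I$.

*Proof.* Fix a row $u$. Define probability row vectors by $\mu_I=e_u^\top$, $\mu_{J'}=\mu_J$ and $\mu_{J''}=\mu_JA_{J'}$. Let $E_J=(N_J-A_J)z_J$ and $W=\sum_{J\subseteq I}\mu_Jd_J$, where sums run over nodes. We bound the errors in terms of $W$, and then $W$ in terms of the errors.

At leaves, $E_J=0$. At internal nodes, expanding the right side verifies that
$$E_J=(N_J-N_{J'}N_{J''})z_J+(N_{J'}-A_{J'})(N_{J''}z_J-z_{J'})+E_{J'}+A_{J'}E_{J''}.$$
By (a)–(c) and Property 3,
$$\mu_J|E_J|\le\gamma\mu_Jd_J+\gamma\mu_{J'}d_{J'}+\mu_{J'}|E_{J'}|+\mu_{J''}|E_{J''}|.$$
Unfolding this recursion gives $\mu_J|E_J|\le2\gamma\sum_{K\subseteq J}\mu_Kd_K$. Each node lies in at most $L$ nodes, so
$$|E_I(u)|\le2\gamma W,\qquad\sum_{J\subseteq I}\mu_J|E_J|\le2\gamma LW.\tag{5}$$

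Define $g_I=z_I$, $g_{J''}=0$ and $g_{J'}=z_{J'}-A_{J''}z_J$. For $K\subseteq J$, let $A_{K,J}$ be the ordered product of the matrices $A_c(x_c)$ over the components of $J$ to the right of $K$. Induction down the tree gives
$$z_K=\sum_{J:\,K\subseteq J\subseteq I}A_{K,J}\,g_J .$$
For fixed $J$, the nodes $K\subseteq J$ on one level, together with any leaves of $J$ on earlier levels, partition $J$ into intervals. Applying Corollary 1 to each of these partitions and using Property 1, we obtain
$$W\le\sum_{J\subseteq I}\sum_{K\subseteq J}\mu_KD(A_K,A_{K,J}g_J)\le L\Lambda\sum_{J\subseteq I}\mu_JD(A_J,g_J).\tag{6}$$

Now $g_{J'}=(z_{J'}-N_{J''}z_J)+E_{J''}$. Hence (b) and Property 1 give
$$\mu_{J'}D(A_{J'},g_{J'})\le\gamma\mu_{J'}d_{J'}+\mu_{J''}|E_{J''}|.$$
Substituting this in (6) and using (5),
$$W\le L\Lambda\big(d_I(u)+\gamma W+2\gamma LW\big)\le L\Lambda\,d_I(u)+W/2 .$$
Thus $W\le2L\Lambda d_I(u)$, and the first inequality in (5) completes the proof. □

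For a root rule $e$ with label $(\xi,N)$, define
$$\hat r_e=(N\xi)(1),\qquad r_e^\pm=\hat r_e\pm\Big(\frac\varepsilon5\min\{\hat r_e,1-\hat r_e\}+\frac\eta3\Big).$$

**Lemma 4.** If a derivation has root rule $e$ and design $x$, then $r_e^-\le R(x)\le r_e^+$ and $r_e^+-r_e^-\le\Delta(R(x))$.

*Proof.* We apply Lemma 3 twice.

First we show that $|N_I-A_I|\le A_I$ at every node $I$, by induction on its height. This is trivial at leaves. For an internal node $I$ and a column $v$, set $z_I=e_v$, $z_{J''}=z_J$ and $z_{J'}=N_{J''}z_J$. Condition (b) is trivial, and (c) is the induction hypothesis. That hypothesis also gives
$$N_{J'}N_{J''}\le4A_J.\tag{7}$$
By Lemma 2(ii) and Properties 2 and 3, condition (a) holds with $\gamma=4\kappa$. Lemma 3 yields
$$|(N_I-A_I)e_v|\le16\kappa L\Lambda\,D(A_I,e_v)\le A_Ie_v .$$
This completes the induction. In particular, (c) and (7) hold throughout the tree.

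Next take $I=C$ and $z_J=\rho_J\beta_J$, where
$$\rho_C=1,\qquad\rho_{J''}=\rho_J,\qquad\rho_{J'}=\rho_J\operatorname{sp}(N_{J''}\beta_J).$$
With $\gamma=4\delta$, condition (a) follows from Lemma 2(ii), (7) and Property 2. Condition (b) follows from Lemma 2(i).

Let $R^\circ=(A_C\xi)(1)$. Write $m$, $m^\circ$ and $\hat m$ for the values of $\min\{t,1-t\}$ at $R(x)$, $R^\circ$ and $\hat r_e$. Since $D(A_C,\xi)(1)=m^\circ$ and $L\ge2$, Lemma 3 gives
$$|\hat r_e-R^\circ|\le16\delta L\Lambda\,m^\circ\le\frac\varepsilon6m^\circ .$$
Hence $m^\circ\le\frac65\hat m$ and $\hat m\le\frac76m^\circ$.

Passing from $M_c(j)$ to $A_c(j)$ replaces each step by a uniform jump with probability $w\theta$. Therefore $|R^\circ-R(x)|\le nw\theta\le\eta/3$. It follows that $|\hat r_e-R(x)|\le\varepsilon\hat m/5+\eta/3$, which is the first claim. Finally,
$$r_e^+-r_e^-\le\frac{7\varepsilon}{15}\Big(m+\frac\eta3\Big)+\frac{2\eta}3\le\varepsilon m+\eta .\qquad\square$$

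### 2.4 The Mixed-Integer Model

Associate a variable $\lambda_e\ge0$ with each rule $e$. Let $\mathcal E$ be the set of root rules. For a non-root node $K$ and a label $l$, let $\mathcal E(K,l)$ be the rules at $K$ with label $l$. Let $\mathcal E^\uparrow(K,l)$ be the rules at the parent of $K$ that request $l$ at $K$.

We also use nonnegative row vectors $y_c^0,y_c^1\in\mathbb R^w$. These are the usual occupation variables of a controlled Markov chain, and they play the role of the flows in [17]. The model is
$$\begin{aligned}
\max_{x\in X,\ y,\lambda\ge0,\ r}\quad&r&&\text{(8a)}\\
\text{s.t.}\quad&y_c^0\mathbf 1=1-x_c,\quad y_c^1\mathbf 1=x_c,\qquad c\in C,&&\text{(8b)}\\
&y_1^0+y_1^1=e_1^\top,\quad y_{c+1}^0+y_{c+1}^1=y_c^0M_c(0)+y_c^1M_c(1),\qquad c<n,&&\text{(8c)}\\
&r=\big(y_n^0M_n(0)+y_n^1M_n(1)\big)\xi,&&\text{(8d)}\\
&\textstyle\sum_{e\in\mathcal E}\lambda_e=1,&&\text{(8e)}\\
&\textstyle\sum_{e\in\mathcal E(K,l)}\lambda_e=\sum_{e\in\mathcal E^\uparrow(K,l)}\lambda_e,\qquad\text{all }K,l,&&\text{(8f)}\\
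&\textstyle x_c=\sum_{e=(\beta,1)\text{ at leaf }c}\lambda_e,\qquad c\in C,&&\text{(8g)}\\
&\textstyle\sum_{e\in\mathcal E}r_e^-\lambda_e\le r\le\sum_{e\in\mathcal E}r_e^+\lambda_e.&&\text{(8h)}
\end{aligned}$$
Only $x$ is required to be integer.

**Theorem 1.** Let Assumptions 1 and 2 hold, and let $\varepsilon,\eta\in(0,1/2]$ be rational. Constraints (8b)–(8h), with $y,\lambda\ge0$, are valid and $(\varepsilon,\eta)$-tight. In particular, Model (8) is an exact formulation of (1). The number of variables, constraints and nonzero coefficients in (8b)–(8h) is at most
$$n\,\varepsilon^{-3w}\,[\log_2(nw/\eta)]^{O(w^3)},\tag{9}$$
with an absolute implied constant. They can be generated in time (9) times a polynomial in the largest bit length of an input number.

*Proof.* We prove validity, tightness and the size bound in turn.

Let $x$ be binary. Constraints (8b) force $y_c^{1-x_c}=0$. Constraints (8b) and (8c) then have the unique solution $y_c^{x_c}=e_1^\top M_1(x_1)\cdots M_{c-1}(x_{c-1})$, and (8d) gives $r=R(x)$ by (2). The indicator vector of a derivation of $x$ satisfies (8e)–(8g), and it satisfies (8h) by Lemma 4. This proves validity.

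Now take any solution, with $x$ possibly fractional. Draw a root rule with probabilities $\lambda_e$. Proceed down the tree as follows: when label $l$ is requested at $K$, draw a rule from $\mathcal E(K,l)$ with probability proportional to $\lambda_e$. By (8f) and induction on the level, this procedure is well defined and draws each rule $e$ with probability $\lambda_e$.

The result is a random derivation, whose design $\tilde x$ has mean $x$ by (8g). Put $\bar r=\mathbb ER(\tilde x)$, so that $(x,\bar r)\in\mathcal H$. By Lemma 4, $\bar r$ lies in the interval that (8h) prescribes for $r$. The length of this interval is at most $\mathbb E\Delta(R(\tilde x))$, which is at most $\Delta(\bar r)$ because $\Delta$ is concave. This proves tightness.

For the size, let $\Theta=\log_2(nw/\eta)\ge3$. Then $\log_2(n/\theta)=O(\Theta)$, $1/\kappa\le\Theta^{O(w)}$ and $1/\delta\le\varepsilon^{-1}\Theta^{O(w)}$. Counting the possible rows and the possible gaps gives
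$$|\mathcal N(\beta)|\le\Big[\Big(\frac{\log_2(1/\theta)}\kappa+1\Big)^w\Big(\frac1\delta+1\Big)\Big]^w\le\varepsilon^{-w}\Theta^{O(w^3)},$$
$$|\mathcal B|\le w!\Big(\frac{\lceil\log_2(w/(\delta\theta))\rceil}\delta+2\Big)^{w-1}\le\varepsilon^{-(w-1)}[\log_2(2/\varepsilon)]^{w-1}\Theta^{O(w^2)}.$$
A rule consists of one direction and at most two matrices, and there are $2n-1$ nodes. The number of rules is therefore at most
$$n\,\varepsilon^{-(3w-1)}[\log_2(2/\varepsilon)]^{w-1}\Theta^{O(w^3)}.$$
The inequality $(\ln t)^k\le k!\,t$ for $t\ge1$ shows that $[\log_2(2/\varepsilon)]^{O(w)}\le\varepsilon^{-1}\Theta^{O(w^2)}$. Each $\lambda_e$ occurs in a bounded number of constraints, and (8b)–(8d) have size $O(nw^2)$. This proves (9).

The entries of the members of $\mathcal B$ and $\mathcal N(\beta)$ are dyadic numbers with $O(\log(w/(\delta\kappa\theta)))$ bits. Each rule is processed by a matrix product, sorting and greedy steps on these numbers and the input data. The additional factors polynomial in $w$, $\Theta$ and $\log(2/\varepsilon)$ are absorbed in the same way. □

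## 3 Strengthening the Budget-Constrained Model

Theorem 1 concerns the reliability function. Intersecting $\mathcal H$ with a budget constraint can introduce a further gap, as it does in the knapsack problem. We now remove that gap. Let
$$X=\Big\{x\in\{0,1\}^n:\sum_cd_cx_c\le B\Big\},\tag{10}$$
where the costs $d_c$ and the budget $B$ are nonnegative integers. Call a root rule *affordable* if it occurs in a derivation of some design in $X$. The *reduced model* is Model (8) with $\lambda_e=0$ for all other root rules.

**Theorem 2.** Under the assumptions of Theorem 1, with $X$ given by (10), the reduced model is an exact formulation of (1). Within the time bound of Theorem 1, one can construct it and find $\hat x\in X$ such that the value $r_{\rm LP}$ of its linear relaxation satisfies
$$R(\hat x)\le R^*\le r_{\rm LP}\le R(\hat x)+\Delta(R(\hat x)).$$
In particular,
$$r_{\rm LP}\le(1+\varepsilon)R^*+\eta\qquad\text{and}\qquad1-R(\hat x)\le\frac{1-R^*+\eta}{1-\varepsilon}.$$

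*Proof.* Every derivation of a design in $X$ has an affordable root rule. The reduced model is therefore exact, and $R^*\le r_{\rm LP}$.

Give the rule $(\beta,j)$ at leaf $c$ the cost $jd_c$. Working up the tree, give each label the least cost of a rule that has it, or $+\infty$ if there is none. Give each internal rule the sum of the costs of the two labels that it requests. Once these labels are fixed, the choices in the two subtrees do not interact. Hence the cost of a root rule is the least cost of a design derived with it. One pass over the rules thus identifies the affordable ones. At least one exists, since $0\in X$.

Choose an affordable rule $e$ with the largest $r_e^+$, and trace back a cheapest derivation to obtain $\hat x\in X$. By (8e), (8h) and Lemma 4,
$$r_{\rm LP}\le r_e^+\le R(\hat x)+\Delta(R(\hat x)).$$
The last two claims follow from $\Delta(t)\le\varepsilon t+\eta$ and $\Delta(t)\le\varepsilon(1-t)+\eta$. □

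Combining Theorem 2 with Section 1.3 gives a guarantee for the asymmetric problem considered in [17], when the budget is the only constraint.

**Corollary 2.** Consider a series of subsystems with independent components, where each subsystem requires at most $k$ functioning components. Let the reliabilities and integer costs be arbitrary, and let $X$ be given by (10). Then (1) has an exact MILP formulation with $n$ binary variables and size $n\,\varepsilon^{-3k-6}[\log_2(n(k+2)/\eta)]^{O(k^3)}$, whose relaxation has value at most $(1+\varepsilon)R^*+\eta$.

**Example 2.** In Example 1, scale the costs and the budget to integers, and take $\varepsilon=1/2$ and $\eta=1/m$. The reduced model has size $m(\log m)^{O(1)}$. Its relaxation has value at most $\frac32(15/16)^m+1/m$, whereas the relaxation of [17] has value at least $1-1/m$.

## 4 Lower Bounds on Model Size

We now show that two features of Theorem 1 are necessary, even for coherent systems and purely absolute error. An $(\varepsilon,\eta)$-tight system of constraints is $(0,\varepsilon/2+\eta)$-tight, so the bounds apply to the models above.

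In an *unordered* BDD, no path tests a component twice, but different paths may test the components in different orders. Such diagrams are allowed in [17].

**Theorem 3.** There are absolute constants $c_1,\eta_0>0$ with the following properties.

(i) For all $w\ge11$ and $0<\eta\le\eta_0w^{-16}$, there is a coherent system with at most $\eta^{-1/4}$ independent components and an ordered BDD of width at most $w$, for which every valid $(0,\eta)$-tight system of linear constraints has at least $\eta^{-c_1w}$ inequalities.

(ii) For all $0<\eta\le\eta_0$, there is a coherent system with at most $\eta^{-1/4}$ independent components and an unordered BDD with at most $15$ vertices per layer, for which every such system of constraints has at least $2^{c_1\eta^{-1/8}}$ inequalities.

We use the following result of Braun, Fiorini, Pokutta and Steurer [5, Section 3]. There is $c_0>0$ such that, for all sufficiently large $t$, every nonnegative matrix indexed by $a,b\in\{0,1\}^t$, with entry $2$ when $a^\top b=0$ and entry $1$ when $a^\top b=1$, has nonnegative rank at least $2^{c_0t}$.

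The factorization argument below is due to Yannakakis [19], and the slack $(1-a^\top b)^2$ comes from [10]. A correlation polytope is also spread over a grid in [1].

*Proof.* Fix integers $q\ge2$ and $k\ge1$, and put $K=2^k$ and $m=2q^2K^3$. Identify $\{0,\dots,K-1\}$ with $\{0,1\}^k$ by binary expansion, and write $\langle\cdot,\cdot\rangle$ for the inner product of bit vectors.

*Step 1: a system of equations.* Take a $q\times q$ grid of cells. The *options* of cell $(i,j)$ are the pairs $(u,v)\in\{0,\dots,K-1\}^2$, with $u=v$ required when $i=j$. For each cell and option, create a *chain* of $2K$ *ordinary* components. Call its $K$ components in odd positions its *copies*, and let $x^{ij}_{uv}$ be the variable of its first component. There are at most $m$ ordinary components.

A *test* is a set $T$ of ordinary components with a target $g_T$. A design *passes* $T$ if $x(T)=g_T$, where $x(T)=\sum_{c\in T}x_c$. We use four kinds of tests.

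1. Each pair of consecutive components of a chain, with target $1$.
2. The first components of all chains in a cell, with target $1$.
3. For cells $(i,j)$ and $(i,j+1)$: the first $u$ copies of each chain $(u,v)$ in the former, together with the first $K-u$ copies of each chain $(u,v)$ in the latter, with target $K$.
4. For cells $(i,j)$ and $(i+1,j)$: the same construction with $v$ in place of $u$.

All tests are nonempty, and there are at most $(2K-1)q^2K^2+3q^2\le m$ of them.

Kinds 1 and 2 say that each cell selects one option, and that the installed copies are exactly those of the selected chains. Kind 3 then makes $u$ constant along rows, and kind 4 makes $v$ constant along columns. Since $u=v$ on the diagonal, the choices that pass every test correspond to the vectors $b=(b_1,\dots,b_q)\in(\{0,1\}^k)^q$, with cell $(i,j)$ selecting $(b_i,b_j)$.

*Step 2: the systems.* Add one *selector* component for each test, and give all components reliability $p=1/m$. For a family $\mathcal T$ of tests, let $\phi_{\mathcal T}=1$ in either of two cases:

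- at least two selectors of $\mathcal T$ function;
- exactly one does, and its test contains a functioning component.

This function is nondecreasing. It depends on every selector of $\mathcal T$ and on every member of a test in $\mathcal T$.

For (i), let $\mathcal T$ contain all tests. List the cells row by row, and the chains of a cell one after another. Place each selector among those immediately preceding the first member of its test. A test is *open* at a position in this order if its selector has been read and some member has not. A BDD needs only the following states:

- no selector has functioned;
- the only functioning selector so far belongs to a specified open test, in which no functioning member has been seen;
- the only functioning selector so far belongs to a completed test with no functioning member;
- the system is certain to function.

For an open test, the next ordinary component lies between its first and last members, inclusive. Hence at most $2$, $1$, $2$ and $q+1$ tests of the four kinds are open at once. The width is at most $q+9$.

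For (ii), let $\mathcal T_1$ contain the tests of kinds 1–3, and let $\mathcal T_2$ contain those of kind 4. Add two components of reliability $1/2$, with states $\chi_1,\chi_2$, and take the coherent structure function
$$(\chi_1\wedge\chi_2)\vee(\chi_1\wedge\phi_{\mathcal T_1})\vee(\chi_2\wedge\phi_{\mathcal T_2}).$$
After reading $\chi_1$ and $\chi_2$, a BDD evaluates at most one of the two remaining functions. It evaluates $\phi_{\mathcal T_1}$ row by row, with width at most $8$, or $\phi_{\mathcal T_2}$ column by column, with width at most $5$. Including the two terminal states, each layer has at most $15$ vertices.

*Step 3: valid inequalities.* In either system, restrict attention to designs in which all non-ordinary components are installed. Let $x^b$ be the design of this type that corresponds to $b$. A given selector is the only functioning one in its family with probability at least $p(1-p)^{m-1}\ge1/(3m)$. Thus
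$$R(x)=R_0+\sum_T\pi_T\big(1-(1-p)^{x(T)}\big),\qquad\pi_T\ge\frac1{12m},$$
where $R_0$ and $\pi_T$ do not depend on $x$.

On $[0,m]$, the second derivative of $t\mapsto(1-p)^t$ is at least $p^2/4$. Taking the tangent at each target gives an affine function $G$ such that $G(x^b)=R(x^b)$ for all $b$ and
$$R(x)\le G(x)-\frac1{96m^3}\sum_T\big(x(T)-g_T\big)^2.\tag{11}$$

For $a=(a_1,\dots,a_q)\in(\{0,1\}^k)^q$, define
$$G_a(x)=1+\sum_{i,j}\sum_{(u,v)}\Big(\langle a_i,u\rangle\langle a_j,v\rangle-2\cdot\mathbf 1[i=j]\,\langle a_i,u\rangle\Big)x^{ij}_{uv}.$$
Then $G_a(x^b)=(1-a^\top b)^2$. Every coefficient is at least $-1$, so $G_a\ge-m$ on the unit cube.

Let $\rho=1/(96m^4)$. We claim that $R(x)\le G(x)+\rho G_a(x)$ for all the restricted designs. If $x$ passes every test, this holds because $G_a(x)\ge0$. Otherwise (11) gives $R(x)\le G(x)-\rho m$, and the claim follows from $G_a\ge-m$.

*Step 4: counting inequalities.* Suppose that a valid $(0,\eta)$-tight system has $S$ inequalities, where $\eta\le\rho$. Add the equations $x_c=1$ for the non-ordinary components. A point of $\mathcal H$ that satisfies these equations is a convex combination of restricted designs. By tightness and Step 3, every solution therefore satisfies
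$$r\le G(x)+\rho G_a(x)+\rho\qquad\text{for all }a.\tag{12}$$

By Farkas' lemma, on the solution set the slack of (12) is a nonnegative constant plus a nonnegative combination of the $S$ slacks of the system. By validity, there is a solution extending $(x^b,R(x^b))$ for each $b$. At that solution the slack of (12) is $\rho\,[(1-a^\top b)^2+1]$. This matrix thus has nonnegative rank at most $S+1$. The result of [5] gives
$$S\ge2^{c_0qk}-1\tag{13}$$
whenever $qk$ is sufficiently large.

*Step 5: parameters.* The condition $\eta\le\rho$ reads $1536\,q^8K^{12}\le1/\eta$. Under this condition there are at most $2m+2\le2(96\eta)^{-1/4}+2$ components, which is at most $\eta^{-1/4}$ when $\eta_0$ is small.

For (i), take $q=w-9\ge2w/11$, and let $K$ be the largest power of two that meets the condition. Since $q^8\le(\eta_0/\eta)^{1/2}$, we have $K\ge\eta^{-1/24}$ when $\eta_0$ is small. Then (13) gives $S\ge\eta^{-c_0w/132}-1$.

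For (ii), take $K=2$ and the largest $q$ that meets the condition. Then $q=\Omega(\eta^{-1/8})$, and (13) gives $S\ge2^{\Omega(\eta^{-1/8})}$. A suitable choice of $c_1$ and $\eta_0$ completes the proof. □

The proof uses only the linear relaxation, so additional integer variables do not avoid these bounds.

## 5 Conclusions and Future Work

For independent components and an ordered BDD of fixed width, the exact model of [17] can be replaced by an exact model of nearly linear size whose relaxation is nearly the convex hull. Under a single budget constraint, the integrality gap can be made equally small. For fixed $w\ge11$ and small absolute accuracy $\eta$, the worst-case size is at least $\eta^{-\Omega(w)}$ and at most $\eta^{-3w}$ times $n$ and polylogarithmic factors. For unordered diagrams of constant width, no size polynomial in $n$ and $1/\eta$ is possible.

The constants in our construction are large, and we have not tested it computationally. Generating the rules of Model (8) only as they are needed may make it usable in practice. We also do not know whether the exponent $O(w^3)$ of the logarithm can be reduced, or what the best constant in the exponent of $1/\varepsilon$ is.
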